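# How Much the Value of Observation Guarantees for Linear Monitoring

Claude

*Autonomous unpublished manuscript*

## Abstract

Even-Dar, Kakade and Mansour showed that a Bayesian monitor is robust when the sensor has *value of observation* γ > 0, with a loss that is logarithmic in the number of states N. We ask whether such robustness extends to *linear* monitors, which propagate the distribution of the next observation by observable operators. We show that it does not. For every sufficiently small fixed γ and large N, the best linear monitor amplifies its initial error, in the worst case, by a factor between $N^{1/2-O(\gamma\log^{3/2}(1/\gamma))}$ and $N^{1/2-\Omega(\gamma)}$.

The same bounds hold for the smallest $L_1$ norm of a left inverse of the observation matrix. They give a nearly sharp quantitative form of Bourgain's theorem on uncomplemented copies of $\ell_1$ in $L_1$. For our sensors, replacing each observation by a guess of the state can also make monitoring impossible under a polynomially small model error.

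## 1 Introduction

An agent that monitors a dynamic system keeps a summary of the past and revises it after each observation. The summary is rarely exact, so it matters how its errors grow. [Even-Dar et al., 2007] controlled this growth by a single parameter of the observation matrix $M$. This is the value of observation, the largest $\gamma$ such that $\|Mx\|_1\ge\gamma\|x\|_1$ for all $x$. Their monitor keeps a belief state $b$, and its error bound is polynomial in $1/\gamma$ and $\log N$.

Their condition says that the predicted observation distribution $Mb$ determines $b$ stably. It is therefore tempting to dispense with hidden states and propagate $Mb$ directly by linear operators, as observable operator models and predictive state representations do. Such a monitor is stable when $M$ has a left inverse of small $L_1$ norm. We call the smallest such norm the *decoding cost*, $\lambda(M)$.

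For illustration, take a sensor that names a state and is sometimes wrong. Its matrix is square, so $\lambda=1/\gamma$, and linear monitoring loses nothing. With more observations than states there are many left inverses, and one might expect one of them to have norm polynomial in $1/\gamma$ and $\log N$.

We show that this fails with only $3N$ observations. A short explicit construction has $\gamma\ge1/52$ and $\lambda\ge N^{1/5}$. A random construction gives $\lambda\ge N^{1/2-O(\gamma\log^{3/2}(1/\gamma))}$ for each sufficiently small $\gamma$ and all large $N$. In the other direction, every sensor satisfies $\lambda\le12\gamma^{-1}N^{1/2-\gamma/7}$. Thus the value of observation appears in the exponent of $N$, and we determine the distance of that exponent from $1/2$ up to a factor $O(\log^{3/2}(1/\gamma))$.

The examples also limit the model-error guarantee of [Even-Dar et al., 2007]. It cannot be extended to monitors that first reduce each observation to a guess of the state by a fixed rule, even if they have unlimited computation afterwards.

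**Related Work.** [Golowich et al., 2022] used the value of observation to prove exponential forgetting and to obtain quasipolynomial planning. Linear monitors go back to [Jaeger, 2000] and [Littman et al., 2001]. [Hsu et al., 2012] analyzed them using the value of observation together with spectral and positivity conditions. Norms of left inverses, and the closely related stability constants of observable operators, govern the learning bounds of [Chen et al., 2022] and [Liu et al., 2023]. The bound $\lambda\le N/\gamma$ follows from [Kleinberg & Sandler, 2008], and the projection theorem of [Kadec & Snobar, 1971] gives $\lambda\le\sqrt N/\gamma$.

The closest work is in Banach space theory. [Dor, 1975] showed that copies of $\ell_1^N$ in $L_1$ with distortion near 1 admit uniformly bounded projections. [Bourgain, 1981] showed that this fails for some constant distortion, with projection norms at least of order $(\log\log N)^{1/2}$. A logarithmic gap can be read off from oblivious routing on expanders of high girth. For constant distortion, we know of no earlier polynomial lower bound and no general upper bound with exponent below $1/2$.

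Several of our tools are borrowed. The upper bound combines a change of density, in the spirit of [Lewis, 1978], with polynomial approximation of an inverse, as in [Demko et al., 1984]. Hadamard blocks on expanders [Indyk, 2007; Guruswami et al., 2010] and tensor powers [Indyk & Szarek, 2010] have been used to build Euclidean subspaces of $\ell_1$. We also use Maurey's sampling argument [Pisier, 1981]. The main new step is a chaining construction that multiplies decoding costs while keeping the value of observation fixed.

**Outline.** Section 2 fixes notation. Section 3 defines linear monitors, states the main theorem and proves it. Section 4 treats state guesses under model error.

## 2 Preliminaries

An HMM has a set $S$ of $N$ states, a finite observation set $Ob$, a column-stochastic transition matrix $P$, and observation probabilities $O(o|s)$. Its *sensor* is the matrix $M$ with entries $M_{os}=O(o|s)$. Let $D_o$ be the diagonal matrix with entries $O(o|s)$. From an initial belief state $b$, the observations $o_0,\dots,o_{t-1}$ have probability
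$$\mathbf 1^\top PD_{o_{t-1}}\cdots PD_{o_0}\,b .$$
The Bayesian update is $b_{t+1}\propto PD_{o_t}b_t$.

For a real matrix $A$, let $\|A\|$ be its $\ell_1\to\ell_1$ norm, which is the largest $L_1$ norm of a column. Define
$$\gamma(A)=\min_{\|x\|_1=1}\|Ax\|_1,\qquad \lambda(A)=\min\{\|L\|: LA=I\}.$$
Both are of interest when $A$ has full column rank. If $A$ is square and invertible, then $\lambda(A)=1/\gamma(A)$.

We write $e_i$ for a standard basis vector, and $x^*_k$ for the $k$-th largest absolute value of a coordinate of $x$. Logarithms are natural.

## 3 Linear Monitoring

### 3.1 The Linear Update

A linear monitor stores a vector $q\in\mathbb R^{Ob}$, intended to equal $Mb$. On seeing $o$, it multiplies $q$ by a matrix $B_o$ and normalizes.

**Definition 3.1** *A* linear monitor *is a family of matrices $B_o$ with $B_oM=MPD_o$ for all $o$. Its $t$-step forecast from $q$ is the vector $W_tq$ with entries*
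$$(W_tq)(o_0,\dots,o_{t-1})=\mathbf 1^\top B_{o_{t-1}}\cdots B_{o_0}q .$$
*Its* amplification *is the supremum of*
$$\frac{\|W_tq-W_tMb\|_1}{\|q-Mb\|_1}$$
*over all $t\ge1$, belief states $b$, and distributions $q\ne Mb$ on $Ob$.*

Note that $W_tMb$ is the true distribution of the observation sequence.

For comparison, a Bayesian monitor that is handed $q$ can start from a belief state $\hat b$ minimizing $\|M\hat b-q\|_1$. Then $\|\hat b-b\|_1\le2\|q-Mb\|_1/\gamma(M)$. Its forecasts therefore amplify the error by at most $2/\gamma(M)$, for every $N$.

### 3.2 The Cost of Linearity

**Theorem 3.2** *(a) Every sensor with $N$ states and $\gamma(M)\ge\gamma>0$ satisfies*
$$\lambda(M)\le\frac{12}{\gamma}\,N^{1/2-\gamma/7}.$$

*(b) There are absolute constants $C,\gamma_0>0$ such that, for every $0<\gamma\le\gamma_0$ and every $N\ge N_0(\gamma)$, some sensor with $N$ states and at most $3N$ observations has $\gamma(M)\ge\gamma$ and*
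$$\lambda(M)\ge N^{1/2-C\gamma\log^{3/2}(1/\gamma)}.$$

*(c) For infinitely many $N$ there is an explicit sensor with $N$ states, at most $3N$ observations, $\gamma(M)\ge1/52$ and $\lambda(M)\ge N^{1/5}$.*

These bounds transfer to monitoring.

**Corollary 3.3** *Let $\gamma(M)>0$. For every $P$, some linear monitor has amplification at most $\lambda(M)$. For $P=I$, every linear monitor has amplification at least $(\lambda(M)-1)/2$. Hence the bounds of Theorem 3.2 hold, up to constant factors, for the worst-case amplification of the best linear monitor.*

**Proof:** Let $L$ be an optimal left inverse and set $B_o=MPD_oL$. Then $W_t=(W_tM)L$. Since $W_tM$ is stochastic, $\|W_t\|\le\lambda(M)$.

Now let $P=I$, and consider a monitor with finite amplification $\Lambda$. Taking $q=e_o$ shows that $\|W_t\|\le1+2\Lambda$. The columns of $M$ are distinct, so the fixed hidden state can be estimated consistently from the observations. In other words, there are stochastic matrices $G_t$ with $G_tW_tM\to I$. The matrices $G_tW_t$ are bounded and have a fixed size. Any limit point is a left inverse of $M$ of norm at most $1+2\Lambda$. □

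They also transfer to Bourgain's setting.

**Corollary 3.4** *Every subspace of a finite-dimensional $\ell_1$ space that is $\Delta$-isomorphic to $\ell_1^N$ admits a projection of norm at most $12\Delta(2N)^{1/2-1/(14\Delta)}$. For large $\Delta$, and $N$ large in terms of $\Delta$, some such subspace of $\ell_1^{3N}$ admits no projection of norm below $\Delta^{-1}N^{1/2-C(\log\Delta)^{3/2}/\Delta}$.*

**Proof:** Write the subspace as the range of a matrix $A$ with $\|A\|\le1$ and $\gamma(A)\ge1/\Delta$. If $LA=I$, then $AL$ is a projection onto it. Lemma 3.10 below and Theorem 3.2(a) bound $\lambda(A)$ as required.

For the lower bound, take $M$ from part (b) with $\gamma=1/\Delta$. A projection $Q$ onto the range of $M$, followed by the inverse of $M$ on that range, is a left inverse of norm at most $\Delta\|Q\|$. □

### 3.3 The Analysis

We state three propositions, derive the theorem from them, and then prove them in turn. The first gives the upper bound.

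**Proposition 3.5** *(Decoding) If a sensor with $N$ states has $\gamma(M)\ge\gamma>0$, then for every integer $k\ge0$,*
$$\lambda(M)\le9^k+\frac4\gamma\sqrt N\,e^{-\gamma k}.$$

The lower bounds are assembled from copies of a fixed finite object.

**Definition 3.6** *A* gadget *has $m$ coordinates, of which $a$ are designated as inputs. It consists of a check matrix $Y$ and an output matrix $F$, both acting on $\mathbb R^m$. The matrix $F$ has $c\ge a$ rows, and $Y$ and $F$ have at most $2m$ rows in total. The gadget has parameters $(\rho,\Gamma,\xi)$, where $\rho>1$, if:*

1. *$\rho\|z\|_1\le\|Yz\|_1+\|Fz\|_1\le\Gamma\|z\|_1$ for all $z$.*
2. *There is a linear map $E:\mathbb R^a\to\mathbb R^m$ such that the inputs of $Ex$ equal $x$, $YE=0$, and all entries of $J=FE$ have absolute value at most $\xi$.*

**Proposition 3.7** *(Chaining) Given a gadget and $t\ge1$, there is a sensor with $N_t=2m\sum_{i=1}^tc^{i-1}a^{t-i}$ states and at most $3N_t$ observations such that*
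$$\gamma(M)\ge\frac{\rho-1}{2\Gamma+2},\qquad\lambda(M)\ge2\Big(\frac a{c\,\xi}\Big)^t .$$

**Proposition 3.8** *(Random Gadget) There is an absolute constant $C_1$ with the following property. Let $\ell$ be a sufficiently large multiple of 4, let $n=64^\ell$, and let $w=C_1\ell\sqrt{\log\ell}$. Then there is a gadget with*
$$m=(2\ell+1)n,\quad a=n,\quad c=2n,\quad\rho=2,\quad\Gamma=9w,\quad\xi=\frac{256\,w\ell^3}{\sqrt n}.$$

**Proof of Theorem 3.2:** For (a), take $k=\lfloor(\log N)/7\rfloor$ in Proposition 3.5. Since $\gamma\le1$, we have $9^k\le N^{0.32}\le N^{1/2-\gamma/7}$ and $e^{-\gamma k}\le eN^{-\gamma/7}$. Also $1+4e/\gamma\le12/\gamma$.

For (b), chain the gadget of Proposition 3.8. The resulting sensors have $\gamma(M)\ge1/(C_2\ell\sqrt{\log\ell})$ for an absolute constant $C_2$, and $N_t\le t(2\ell+1)(2n)^t$. For large $\ell$,
$$\frac a{c\,\xi}=\frac{\sqrt n}{512\,w\ell^3}\ge\frac{\sqrt{2n}}{\ell^5}\ge(2n)^{1/2-1.25(\log\ell)/\ell},$$
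where we used $\log(2n)\ge4\ell$.

Given $N$, choose the largest $t$ with $t(2\ell+1)(2n)^t\le N$. For fixed $\ell$ we then have $(2n)^t=N^{1-o(1)}$. Add $N-N_t$ states, each of which always emits its own new observation. This decreases neither $\gamma(M)$ nor $\lambda(M)$. For large $N$ we obtain
$$\lambda(M)\ge N^{1/2-2(\log\ell)/\ell}.$$
Finally, let $\ell$ be the largest multiple of 4 with $C_2\ell\sqrt{\log\ell}\le1/\gamma$. Then $(\log\ell)/\ell=O(\gamma\log^{3/2}(1/\gamma))$.

For (c), let $J_0$ be the $4\times3$ matrix with rows
$$(1,1,1),\quad(1,-1,-1),\quad(-1,1,-1),\quad(-1,-1,1).$$
If $y=J_0x$, then $x=J_0^\top y/4$ and the coordinates of $y$ sum to zero. Thus $y$ is a nonnegative combination of vectors $(e_i-e_j)/2$ with total weight $\|y\|_1$. Since $\|J_0^\top(e_i-e_j)\|_1=4$ for $i\ne j$, we get $\|x\|_1\le\|y\|_1/2$.

Hence $F=\frac9{16}J_0$, with no checks and $E=I$, is a gadget with $m=a=3$, $c=4$ and parameters $(\frac98,\frac94,\frac9{16})$. Proposition 3.7 gives $\gamma(M)\ge1/52$, $N_t\le6\cdot4^t$ and $\lambda(M)\ge2(4/3)^t\ge N_t^{1/5}$. □

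#### Decoding Analysis

We may delete observations that no state emits. The first step is to find a prior under which the $L_1$ condition on the sensor becomes a spectral condition.

**Lemma 3.9** *Let $\gamma(M)\ge\gamma$, and let $\mu$ be a distribution on $Ob$. There is a strictly positive belief state $p$ such that, with $\nu=\mu+Mp$, every $x\in\mathbb R^S$ satisfies*
$$\sum_o\frac{(Mx)_o^2}{\nu_o}\ge\frac{\gamma^2}4\sum_s\frac{x_s^2}{p_s}.$$

**Proof:** Let $\mathcal X$ be the compact convex set of positive semidefinite $N\times N$ matrices of trace 1. For $X\in\mathcal X$, put
$$d_s=\sqrt{X_{ss}},\qquad p_s=\frac{d_s}{2\|d\|_1}+\frac1{2N},\qquad\nu=\mu+Mp.$$
Let $\kappa$ be the minimum, over $x\ne0$, of the ratio of $\sum_o(Mx)_o^2/\nu_o$ to $\sum_sx_s^2/p_s$. The matrix
$$Z(X)=M^\top\mathrm{diag}(\nu)^{-1}M-\kappa\,\mathrm{diag}(p)^{-1}$$
is singular and depends continuously on $X$. Therefore the correspondence
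$$X\mapsto\{X'\in\mathcal X:\mathrm{tr}(Z(X)X')=0\}$$
has nonempty convex values and a closed graph. By Kakutani's theorem it has a fixed point $X$. Writing $f_o=\sqrt{(MXM^\top)_{oo}}$, the fixed point satisfies
$$\sum_o\frac{f_o^2}{\nu_o}=\kappa\sum_s\frac{d_s^2}{p_s}.$$

Since $\nu$ has total mass 2, the left side is at least $\|f\|_1^2/2$ by Cauchy–Schwarz. The right side is at most $2\kappa\|d\|_1^2$ by the choice of $p$.

Let $g$ be a centered Gaussian vector with covariance $X$. Then
$$\|f\|_1=\sqrt{\pi/2}\;\mathbb E\|Mg\|_1\ge\gamma\sqrt{\pi/2}\;\mathbb E\|g\|_1=\gamma\|d\|_1 .$$
Combining these bounds gives $\kappa\ge\gamma^2/4$. □

**Proof of Proposition 3.5:** The quantity $\sum_o\mu_o\|Le_o\|_1$ is convex in $L$ and linear in the distribution $\mu$, and its maximum over $\mu$ is $\|L\|$. By the minimax theorem, it suffices to bound it for each fixed $\mu$, using a left inverse that may depend on $\mu$.

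Take $p$ and $\nu$ from Lemma 3.9, and use the same letters for the corresponding diagonal matrices. Set
$$R=pM^\top\nu^{-1},\qquad K=RM,\qquad V=\nu^{-1/2}Mp^{1/2}.$$
The matrix $R$ is nonnegative, and its column $o$ sums to $(Mp)_o/\nu_o\le1$. Thus $\|R\|\le1$ and $\|K\|\le1$. Moreover $K=p^{1/2}(V^\top V)p^{-1/2}$. By the lemma and the norm bound, the eigenvalues $z_1,\dots,z_N$ of $K$ lie in $[\theta^2,1]$, where $\theta=\gamma/2$. We use the left inverse $L=K^{-1}R$.

For any real function $f$ on the spectrum, we have $f(K)R=p^{1/2}f(V^\top V)V^\top\nu^{-1/2}$. Apply Cauchy–Schwarz twice, using $\sum_sp_s=1$ and $\sum_o\mu_o^2/\nu_o\le1$. This gives
$$\sum_o\mu_o\|f(K)Re_o\|_1\le\sum_o\frac{\mu_o}{\sqrt{\nu_o}}\|f(V^\top V)V^\top e_o\|_2\le\Big(\sum_iz_if(z_i)^2\Big)^{1/2}.\tag{1}$$

Let $T_k$ be the Chebyshev polynomial of degree $k$, and define
$$r(z)=T_k\Big(\frac{1+\theta^2-2z}{1-\theta^2}\Big)\Big/\,T_k\Big(\frac{1+\theta^2}{1-\theta^2}\Big).$$
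Then $r(0)=1$, and on $[\theta^2,1]$ we have $|r|\le2\big(\frac{1-\theta}{1+\theta}\big)^k\le2e^{-\gamma k}$.

All roots of $r$ are positive, so the absolute values of its coefficients sum to $r(-1)$. Since $\theta\le1/2$, and $1\le T_k(y)\le(2y)^k$ for $y\ge1$, we have $r(-1)\le9^k$.

Now write
$$\frac1z=\frac{1-r(z)}z+\frac{r(z)}z .$$
The first term is a polynomial whose coefficients have absolute sum at most $9^k$. Its contribution to $L$ therefore has norm at most $9^k$. By (1), the second term contributes at most $2\sqrt N e^{-\gamma k}/\theta$ to $\sum_o\mu_o\|Le_o\|_1$. □

#### Chaining Analysis

We first show that negative entries can be simulated by a hidden bit.

**Lemma 3.10** *Let $A$ be a real matrix with $u$ rows and $v$ columns, with $\gamma(A)>0$ and $\|A\|\le\Gamma'$. There is a sensor $M$ with $2v$ states and $2u+v$ observations such that $\gamma(M)\ge\gamma(A)/(2\Gamma')$ and $\lambda(M)\ge2\Gamma'\lambda(A)$.*

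**Proof:** The states are pairs $(j,\tau)$, where $j$ is a column and $\tau=\pm1$. For each row $i$, state $(j,\tau)$ emits $(i,\tau\,\mathrm{sign}A_{ij})$ with probability $|A_{ij}|/(2\Gamma')$. With the remaining probability, which is at least $1/2$, it emits $j$.

For a vector $x$ on the states, put $f_j=x(j,1)+x(j,-1)$ and $d_j=x(j,1)-x(j,-1)$. Then
$$|(Mx)(j)|\ge\frac{|f_j|}2,\qquad(Mx)(i,1)-(Mx)(i,-1)=\frac{(Ad)_i}{2\Gamma'}.$$
Since $\|x\|_1\le\|f\|_1+\|d\|_1$ and $\gamma(A)\le\Gamma'$, the bound on $\gamma(M)$ follows.

Next, if $x(j,\tau)=\tau d_j/2$, then $(Mx)(j)=0$ and $(Mx)(i,\sigma)=\sigma(Ad)_i/(4\Gamma')$. So $Mx$ is obtained from $Ad$ by a linear map of norm $1/(2\Gamma')$. Follow this map by a left inverse of $M$, and then by the map $x\mapsto d$, which has norm 1. The result is a left inverse of $A$. □

Taking a tensor power of a gadget directly would make the distortion grow exponentially. We avoid this by keeping every intermediate result as a set of coordinates, and measuring the discrepancies between consecutive results.

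**Proof of Proposition 3.7:** Stage $i$, for $1\le i\le t$, has one copy of the gadget for each pair $(u,v)\in[c]^{i-1}\times[a]^{t-i}$. Label the $k$-th input of this copy by $(u,k,v)$, and label its outputs in the same way. The outputs of stage $i$ and the inputs of stage $i+1$ then have the same label set, $[c]^i\times[a]^{t-i}$.

Let $z_i$ list all coordinates of stage $i$, and let $\mathrm{in}(z_i)$ list its inputs. Let $Y_i$ and $F_i$ apply $Y$ and $F$ to every copy in the stage. For $z=(z_1,\dots,z_t)$, define
$$Az=\big(Y_iz_i,\ F_iz_i-\mathrm{in}(z_{i+1})\big)_{i=1}^t,$$
with the convention $z_{t+1}=0$. Then $\|A\|\le\Gamma+1$, and
$$\|Az\|_1\ge\sum_{i=1}^t\big(\rho\|z_i\|_1-\|z_{i+1}\|_1\big)\ge(\rho-1)\|z\|_1 .$$

Given $x\in\mathbb R^{[a]^t}$, use $x$ as the inputs of stage 1. Fill each copy using $E$, pass its outputs to the next stage, and continue. Stage $i$ applies $J$ to the $i$-th index. For the resulting $z$, every block of $Az$ vanishes except the last output block, which equals $J^{\otimes t}x$.

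Any left inverse $L$ of $A$ therefore has a submatrix $L'$ with $L'J^{\otimes t}=I$. Taking traces,
$$a^t=\mathrm{tr}(L'J^{\otimes t})\le\xi^tc^t\|L\| .$$
Now apply Lemma 3.10 with $\Gamma'=\Gamma+1$. The matrix $A$ has $N_t/2$ columns and at most $N_t$ rows, so the sensor has at most $3N_t$ observations. □

#### Random Gadget Analysis

Partition $[n]$ into blocks of size 64. Let $H$ act on each block as the normalized Sylvester–Hadamard matrix, whose entries are $\pm1/8$. Then $H$ is symmetric and orthogonal, and $\|H\|=8$.

For $-\ell\le j<\ell$, let $\Pi_j$ be independent uniformly random signed permutation matrices, and put $U_j=H\Pi_j$. For $z=(z_{-\ell},\dots,z_\ell)$ with $z_j\in\mathbb R^n$, define
$$y_j=z_{j+1}-U_jz_j,\qquad\mathcal R(z)=\|z_{-\ell}\|_1+\|z_\ell\|_1+\sum_j\|y_j\|_1 .$$
The inputs of the gadget will be the middle layer $z_0$. Up to scaling, its checks will be the $y_j$ and its outputs will be the two end layers.

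Fix $\beta=2^{-78}$. "With high probability" means with probability tending to 1 as $\ell\to\infty$. The next two lemmas control, respectively, the $\beta n$ largest coordinates of a layer and the remaining coordinates.

**Lemma 3.11** *With high probability, for every $j$ and every $x$ with at most $\beta n$ nonzero coordinates,*
$$\|Hx\|_1+\|H\Pi_jx\|_1\ge4\|x\|_1 .$$

**Proof:** Form a bipartite multigraph with a copy of the blocks on each side. Coordinate $i$ is an edge from its own block to the block of its image under $\Pi_j$.

A fixed set of $v$ vertices spans at least $2v$ edges with probability at most $2^{64v}(64v/n)^{2v}$. There are at most $(en/v)^v$ such sets. So the probability that this happens for some set of size $1\le v\le\beta n/2$ is at most
$$\sum_{1\le v\le\beta n/2}\Big(\frac v{\beta n}\Big)^v\le\frac1{\beta n}\sum_{v\ge1}v2^{1-v}=\frac4{\beta n}.$$
With high probability it happens for none of the $2\ell$ values of $j$.

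In that case, any $k\le\beta n$ edges touch at least $k/2$ vertices. By Hall's theorem, the edges in the support of $x$ can be assigned to endpoints with at most two edges per vertex.

On a single block, a vector $u$ satisfies $\|Hu\|_1\ge8\|u\|_\infty$, because $u=H(Hu)$. Summing over the vertices on both sides gives at least $8\cdot\frac12\|x\|_1$. □

**Lemma 3.12** *There is an absolute constant $C_3$ such that, with high probability, for every $z$ and every $|j|<\ell$,*
$$n\,(z_j)^*_{\beta n}\le C_3\sqrt{\log\ell}\;\mathcal R(z).$$

**Proof:** If $\mathcal R(z)=0$ then $z=0$, so assume $\mathcal R(z)=1$. Fix $j$.

Solve the equations $z_{i+1}=U_iz_i+y_i$ from the left end. This shows that $z_j$ lies in the convex hull of a symmetric set $\mathcal A$ of at most $4\ell n$ Euclidean unit vectors. The set $\mathcal A$ depends only on the $\Pi_i$ with $i<j$.

Similarly, use $\Pi_jz_j=H(z_{j+1}-y_j)$ and solve from the right end. This shows that $\Pi_jz_j$ lies in the convex hull of another such set $\mathcal B$, which depends only on the $\Pi_i$ with $i>j$.

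Put
$$h=\frac{\beta n}2,\qquad k=\Big\lfloor\frac{\beta n}{128\log\ell}\Big\rfloor,\qquad\alpha=\sqrt{n/k}.$$
Sample $k$ independent terms from a convex combination of unit vectors. Their average has expected squared Euclidean distance at most $1/k$ from the combination. Hence every point in the convex hull of $\mathcal A$ is within $L_1$ distance $\alpha$ of an average of $k$ elements of $\mathcal A$. For large $\ell$, the number of these averages is at most
$$\binom{4\ell n+k}k\le\Big(\frac{e(4\ell n+k)}k\Big)^k\le\ell^{2k}\le e^{h/32}.$$
The same holds for $\mathcal B$.

Condition on everything except the signs of $\Pi_j$. Fix an average $u$ from $\mathcal A$ and an average $v$ from $\mathcal B$. Consider the images under $\Pi_j$ of the $h$ largest coordinates of $u$ in absolute value. Each image independently has probability at least $1/2$ of having a nonpositive product with the corresponding coordinate of $v$. When it does, it contributes at least $u^*_h$ to $\|\Pi_ju-v\|_1$. By Hoeffding's inequality,
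$$\|\Pi_ju-v\|_1\ge\frac h4\,u^*_h\tag{2}$$
except with probability $e^{-h/8}$. So (2) holds for all $j$, $u$ and $v$ simultaneously, except with probability $2\ell e^{-h/16}$.

On this event, choose $u$ within $\alpha$ of $z_j$, and $v$ within $\alpha$ of $\Pi_jz_j$. Then (2) gives $u^*_h\le8\alpha/h$. Therefore
$$(z_j)^*_{2h}\le u^*_h+(z_j-u)^*_h\le\frac{9\alpha}h .$$
Since $\alpha=O(\sqrt{\log\ell})$, the lemma follows. □

The last lemma shows that a single input coordinate is spread almost evenly over the outputs.

**Lemma 3.13** *With high probability, all entries of $U_{\ell-1}\cdots U_0$ and of $U_{-1}\cdots U_{-\ell}$ have absolute value at most $256\,\ell^3/\sqrt n$.*

**Proof:** The two products have the same distribution, so consider the first. Each entry is a sum, over paths through the layers, of terms $\pm8^{-\ell}=\pm n^{-1/2}$. It suffices to bound the number of paths between any two coordinates.

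Split the product into four segments of $\ell/4$ factors. Let $Q_1,\dots,Q_4$ count the paths through these segments. Each row and column of each $Q_i$ sums to $n^{1/4}$.

Fix a segment and a starting coordinate. Layer by layer, expose the permutation images of the reachable coordinates, one at a time. There are at most $n^{1/4}$ exposures. Call an exposure a *collision* if it lands in a block already hit in that layer. Each exposure is a collision with conditional probability at most $128n^{-3/4}$. Thus three or more collisions occur with probability $O(n^{-3/2})$.

With high probability, then, every starting coordinate in every segment has at most two collisions. A layer with $r$ collisions multiplies the largest path count by at most $r+1\le2^r$. So all entries of all the $Q_i$ are at most 4.

Now fix $i\in\{2,3,4\}$, a row of $Q_i$, and a column of $Q_{i-1}\cdots Q_1$. Their supports have sizes at most $n^{1/4}$ and $n^{3/4}$. The rightmost factor of $Q_i$ is an independent uniform permutation. Hence the supports share at least $\ell$ points with probability at most
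$$\binom{n^{1/4}}\ell\big(n^{-1/4}\big)^\ell\le\frac1{\ell!}.$$
Since $3n^2/\ell!\to0$, with high probability this never happens. Each multiplication by $Q_i$ then increases the largest entry by a factor of at most $4\ell$. The final bound is $4(4\ell)^3$. □

**Proof of Proposition 3.8:** Fix signed permutations for which all three lemmas hold. Let $\phi=C_3\sqrt{\log\ell}\,\mathcal R(z)$.

For $|j|<\ell$, let $x$ retain the $\beta n$ largest coordinates of $z_j$ in absolute value. Lemma 3.12 gives $\|z_j-x\|_1\le\phi$. By Lemma 3.11 and $\|H\|=8$,
$$\begin{aligned}4\|z_j\|_1&\le\|Hz_j\|_1+\|H\Pi_jz_j\|_1+20\phi\\&\le\|z_{j-1}\|_1+8\|y_{j-1}\|_1+\|z_{j+1}\|_1+\|y_j\|_1+20\phi .\end{aligned}$$
Summing over $|j|<\ell$ gives
$$2\sum_{|j|<\ell}\|z_j\|_1\le9\mathcal R(z)+40\ell\phi .$$
So $2\|z\|_1\le w\mathcal R(z)$ for a suitable absolute constant $C_1$. Directly from the definition, we also have $\mathcal R(z)\le9\|z\|_1$.

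Set $Yz=(wy_j)_j$ and $Fz=(wz_{-\ell},wz_\ell)$. Condition 1 of Definition 3.6 holds with $\rho=2$ and $\Gamma=9w$. There are $(2\ell+2)n\le2m$ rows.

Let $Ex$ be the unique $z$ with $z_0=x$ and all $y_j=0$. Then $FE$ consists of the two blocks $w(U_{-1}\cdots U_{-\ell})^\top$ and $wU_{\ell-1}\cdots U_0$. Lemma 3.13 gives condition 2. □

## 4 Extension to State Guesses

A common way to simplify monitoring is to pass each observation through a classifier that guesses the state. Formally, a *guessing rule* is a stochastic matrix $G$ from $Ob$ to $S$, applied independently at each step. The monitor then sees the sensor $GM$.

Call $\widehat P$ an *$\epsilon$-accurate* model of $P$ if $KL(P(\cdot|s)\|\widehat P(\cdot|s))\le\epsilon$ for every $s$. Suppose the sensor and initial belief state are known exactly. Corollary 3.3 of [Even-Dar et al., 2007] then gives a monitor, using the raw observations, with
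$$\mathbb E\,KL(b_t\|\hat b_t)\le\frac{6\sqrt\epsilon\,\log(N/\epsilon)}{\gamma(M)}\qquad\text{for all }t.\tag{3}$$

**Theorem 4.1** *Let $M$ be a sensor with $40\le\lambda(M)<\infty$, let $\epsilon=40/\lambda(M)$, and let $G$ be any guessing rule. There are an initial belief state, a model $\widehat P$ and a time $t$ with the following property. For every monitor that knows these and sees only the guesses, there is a true model $P$, of which $\widehat P$ is an $\epsilon$-accurate model, such that $\mathbb E\,KL(b_t\|\hat b_t)\ge1/6$.*

For the sensors of Theorem 3.2(b) with small fixed $\gamma$, we have $\epsilon\le40N^{-1/2+C\gamma\log^{3/2}(1/\gamma)}$. The bound (3) then tends to zero polynomially in $N$, while every guessing rule incurs constant worst-case error. The theorem holds whether $b_t$ is conditioned on the raw observations or on the guesses.

**Proof:** Let $\zeta=1/\lambda(M)$. If the square matrix $GM$ is invertible, then $(GM)^{-1}G$ is a left inverse of $M$. Otherwise $\gamma(GM)=0$. In both cases $\gamma(GM)\le\zeta$.

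Choose $x=x^+-x^-$ with $\|x\|_1=1$ and $\|GMx\|_1\le\zeta$, where $x^\pm$ are the positive and negative parts. Then $|\mathbf 1^\top x|\le\zeta$. The belief states $b^\pm=x^\pm/\|x^\pm\|_1$ therefore satisfy $\|b^\pm-2x^\pm\|_1\le\zeta$. Hence $GMb^+$ and $GMb^-$ are at total variation distance at most $2\zeta$.

Partition $S$ into classes $S^+$ and $S^-$ containing the supports of $b^+$ and $b^-$. The initial belief state is $(b^++b^-)/2$. Each of our three models first chooses the next class, and then draws the next state from the corresponding $b^\pm$. Let $\eta=20\zeta\le1/2$.

- In $\widehat P$, the class changes with probability $\eta$.
- In $P^+$, the class $S^-$ is left with probability $\eta$, and $S^+$ is never left.
- In $P^-$, the roles of the two classes are exchanged.

Since $-\log(1-\eta)\le2\eta=\epsilon$, the model $\widehat P$ is $\epsilon$-accurate for both $P^+$ and $P^-$.

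Let $t=\lceil2/\eta\rceil\le2.5/\eta$, and write $\mathbb E^\pm$ for expectation under $P^\pm$. The true belief states satisfy
$$\mathbb E^+b_t(S^+)-\mathbb E^-b_t(S^+)=1-(1-\eta)^t\ge0.86 .$$

Given the sequence of classes, the guesses are independent with laws $GMb^\pm$. So the laws of the first $t$ guesses under $P^+$ and $P^-$ are at total variation distance at most $2\zeta t\le1/4$. Every monitor therefore satisfies
$$\mathbb E^+\hat b_t(S^+)-\mathbb E^-\hat b_t(S^+)\le1/4 .$$
Under one of the two models, $\mathbb E|b_t(S^+)-\hat b_t(S^+)|\ge0.3$. Pinsker's and Jensen's inequalities now give $\mathbb E\,KL(b_t\|\hat b_t)\ge2(0.3)^2>1/6$. □

## 5 Conclusions and Open Problems

A constant value of observation makes Bayesian monitoring robust, yet it allows every linear monitor to amplify errors by a power of $N$. For small $\gamma$, the worst-case exponent falls short of $1/2$ by at least a constant times $\gamma$ and at most a constant times $\gamma\log^{3/2}(1/\gamma)$.

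We have not closed this logarithmic gap. A factor $\sqrt{\log(1/\gamma)}$ comes from the covering argument in Lemma 3.12, and the rest comes from the powers of $\ell$ in $\xi$. The constants in the random construction are very large, and an explicit construction with a comparable exponent would be useful. Finally, Theorem 4.1 uses the fact that a guessing rule has only $N$ outputs. We do not know how much value our sensors can retain with $(1+\delta)N$ outputs for small $\delta>0$.

## References

Bourgain, J. (1981). A counterexample to a complementation problem. *Compositio Mathematica, 43*, 133–144.

Chen, F., Bai, Y., & Mei, S. (2022). Partially observable RL with B-stability: Unified structural condition and sharp sample-efficient algorithms. arXiv:2209.14990.

Demko, S., Moss, W. F., & Smith, P. W. (1984). Decay rates for inverses of band matrices. *Mathematics of Computation, 43*, 491–499.

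Dor, L. E. (1975). On projections in $L_1$. *Annals of Mathematics, 102*, 463–474.

Even-Dar, E., Kakade, S. M., & Mansour, Y. (2007). The value of observation for monitoring dynamic systems. *IJCAI*.

Golowich, N., Moitra, A., & Rohatgi, D. (2022). Planning in observable POMDPs in quasipolynomial time. arXiv:2201.04735.

Guruswami, V., Lee, J. R., & Razborov, A. (2010). Almost Euclidean subspaces of $\ell_1^N$ via expander codes. *Combinatorica, 30*, 47–68.

Hsu, D., Kakade, S. M., & Zhang, T. (2012). A spectral algorithm for learning hidden Markov models. *Journal of Computer and System Sciences, 78*, 1460–1480.

Indyk, P. (2007). Uncertainty principles, extractors, and explicit embeddings of $\ell_2$ into $\ell_1$. *STOC*.

Indyk, P., & Szarek, S. (2010). Almost-Euclidean subspaces of $\ell_1^N$ via tensor products: A simple approach to randomness reduction. *RANDOM*.

Jaeger, H. (2000). Observable operator models for discrete stochastic time series. *Neural Computation, 12*, 1371–1398.

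Kadec, M. I., & Snobar, M. G. (1971). Some functionals over a compact Minkowski space. *Mathematical Notes, 10*, 694–696.

Kleinberg, J., & Sandler, M. (2008). Using mixture models for collaborative filtering. *Journal of Computer and System Sciences, 74*, 49–69.

Lewis, D. R. (1978). Finite dimensional subspaces of $L_p$. *Studia Mathematica, 63*, 207–212.

Littman, M. L., Sutton, R. S., & Singh, S. (2001). Predictive representations of state. *NIPS*.

Liu, Q., Netrapalli, P., Szepesvári, C., & Jin, C. (2023). Optimistic MLE: A generic model-based algorithm for partially observable sequential decision making. *STOC*.

Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle 1980–1981*, École Polytechnique.
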